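\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Client Selection with History-Dependent Rewards:\\
The Minimax Regret and Its Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated learning (FL) server selects $m$ of $K$ clients per iteration and waits for the slowest one. Ben Ami, Cohen and Zhao modeled this as a multi-armed bandit (MAB) whose reward adds a history-dependent generalization term to the speed of the slowest client. They bounded the regret after $n$ iterations by $O(mK\Delta_{\max}\Delta_{\min}^{-2}\ln n)$. We determine the minimax regret of their problem for $m\le K/2$. Under a minimum gap $\Delta$, it is of order $(K/\Delta)\ln(n\Delta^2)$. With no gap assumption, it equals $(1+o(1))\sqrt{2(K-m+1)\,n\ln K}$ for many clients and long horizons. One parameter-free index policy attains both bounds. A variant attains the same orders against a stronger genie, which knows the distributions of the independent latencies and maximizes the true expected reward. Our lower bound shows that history dependence costs a factor of order $\sqrt{\ln K}$ over the classical MAB. It also gives the exact leading constant for stochastic sleeping bandits with adaptive availability.
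\end{abstract}

\begin{IEEEkeywords}
Federated learning, client selection, combinatorial bandits, sleeping bandits, minimax regret.
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, a server trains a model on data that stay with $K$ clients. Bandwidth admits only $m$ clients per iteration, and an iteration lasts as long as its slowest participant. Always choosing fast clients saves time but biases the model toward their data. Moreover, the latency distributions are unknown and must be learned during training. We ask how much reward this learning must cost.

\subsection{Regret Guarantees for Bandit Client Selection}

Xia et al.\ \cite{xia} treated latency-aware scheduling as a multi-armed bandit (MAB). Ben Ami, Cohen and Zhao \cite{bsfl} added a generalization term that depends on past selections. Their Theorem~1 bounds the regret of their BSFL algorithm by
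\begin{equation}\label{eq:bsfl}
\Delta_{\max}K\Bigl(\frac{4(m+1)\ln n}{\Delta_{\min}^2}+1+\frac{\pi^2}{3}\Bigr),
\end{equation}
where $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest reward gaps. Peleg et al.\ \cite{pause} obtained a bound of the same form with an added privacy term. The assumption $\Delta_{\min}>0$ is restrictive, since a generalization term that tracks selection frequencies can bring two selections arbitrarily close to a tie.

Sharper bounds are known when the reward does not depend on the history. If a selection is valued by its smallest mean speed, the CUCB analysis of \cite{cucb} gives $O(K\Delta_{\min}^{-1}\ln n)$ and $O(\sqrt{Kn\ln n})$. The expected smallest speed is a different objective (see also \cite{akerblom}), which depends on the full distributions. For it, the SDCB algorithm of \cite{sdcb} gives $O(mK\Delta_{\min}^{-1}\ln n)$ and $O(\sqrt{mKn\ln n})$. SDCB was recently applied to parallel transmission in \cite{aoki}. Variance-aware indices reduce or remove the factor $m$ when the expected reward is a function of the means \cite{merlis,liu,vial}. For arbitrary independent distributions, Harada, Kawase and Sumita \cite{harada} recently proved a general theorem that gives $\widetilde O(\sqrt{Kn})$, with hidden factors logarithmic in $n$.

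Sleeping bandits \cite{kleinberg} do have a changing optimal action. With one play per round, the worst-case bounds reviewed in \cite{huang} are $O(\sqrt{Kn\ln n})$ and $\Omega(\sqrt{Kn})$. In the classical MAB the logarithm can be removed \cite{moss}, whereas in linear bandits with changing action sets some logarithmic factors are necessary \cite{lwz}. To our knowledge, the correct order was not known for the problem of \cite{bsfl}, even for $m=1$.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{The minimax regret with its constant:} We show that the gap-free minimax regret of the problem of \cite{bsfl} is $(1+o(1))\sqrt{2Nn\ln N}$, where $N=K-m+1$. The lower bound rests on a round-robin generalization function that hides fast clients at many scales at once.
\item \textbf{An optimal gap-dependent bound:} The same algorithm replaces \eqref{eq:bsfl} by $O(K\Delta_{\min}^{-1}\ln(e+n\Delta_{\min}^2))$. We prove a lower bound of this order, including the argument of the logarithm.
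\item \textbf{The true expected reward:} For arbitrary independent latencies, we obtain both orders against a genie that maximizes the true expected reward. Even without history dependence, this removes the factor $m$ from the gap-dependent bound of \cite{sdcb} for this reward. It also replaces the logarithms of the horizon in \cite{harada} by $\sqrt{\ln K}$.
\end{itemize}

The results are theoretical, and no simulations are reported.

\section{System Model}

There are $K$ clients and $m$ channels, with $1\le m<K$. Put $N=K-m+1$. Client $k$ has latency $\tau_{k,t}\ge\tau_{\min}$ at iteration $t$, and \emph{speed} $X_{k,t}=\tau_{\min}/\tau_{k,t}\in[0,1]$. The vectors $X_t=(X_{k,t})_k$ are identically distributed. Let $\mu_k=\E X_{k,t}$ and $F_k(x)=\Pb(X_{k,t}\le x)$.

At iteration $t$, the server is shown a nonempty family of feasible $m$-subsets, such as the $m$-subsets of the available clients. It is also shown a real bonus $B_t(\cS)$ for each feasible $\cS$. Both may depend on the past. The server selects a feasible $\cA_t$. Then $X_t$ is drawn independently of everything so far. The server observes $(X_{k,t})_{k\in\cA_t}$ and earns $\min_{k\in\cA_t}X_{k,t}+B_t(\cA_t)$.

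Let $\cH_t=(\cA_1,\dots,\cA_{t-1})$, and let $c_{k,t}$ count the selections of client $k$ before iteration $t$. The model of \cite{bsfl} has
\begin{equation}\label{eq:bonus}
B_t(\cS)=\frac{\alpha}{m}\sum_{k\in\cS}g_k(\cH_t),
\end{equation}
with $\alpha>0$ and arbitrary known generalization functions $g_k$ with values in $[-1,1]$. Our upper bounds allow any $B_t$, including those of \cite{pause}. Our lower bounds use only \eqref{eq:bonus}.

A deadline $\tau_{\max}$ confines the speeds to $[a,1]$, where $a=\tau_{\min}/\tau_{\max}$. The map $x\mapsto(x-a)/(1-a)$ turns that model into ours and divides all bonuses, gaps and regrets by $1-a$.

\section{MAB-Based Formulation}

\subsection{Two Criteria for the History-Dependent Reward}

The value of a selection is $V_t(\cS)=f(\cS)+B_t(\cS)$, where $f$ is one of
\[
\text{(M)}\quad f(\cS)=\min_{k\in\cS}\mu_k,
\qquad\qquad
\text{(E)}\quad f(\cS)=\E\min_{k\in\cS}X_{k,t}.
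\]
Criterion (M) defines the genie in \cite{bsfl} and the gaps used in the proof of \eqref{eq:bsfl}. Under (M), the clients may be arbitrarily correlated.

Criterion (E) is the reward actually earned in expectation. Under (E) we assume independent clients, as in \cite{sdcb,harada}, so that
\[
f(\cS)=\int_0^1\prod_{k\in\cS}\bigl(1-F_k(x)\bigr)\,dx .
\]
The two criteria can disagree. A pair of independent Bernoulli$(0.6)$ clients beats a pair with constant speed $0.5$ under (M), but earns only $0.36$.

\subsection{The Objective}

Let $\cG_t$ maximize $V_t$ over the feasible selections. The \emph{gap} of $\cS$ is $V_t(\cG_t)-V_t(\cS)$, and $\Delta_t$ is the gap of $\cA_t$. Define
\[
R(n)=\E\sum_{t=1}^n\Delta_t,\qquad
R(n;\delta)=\E\sum_{t=1}^n\Delta_t\one\{\Delta_t\ge\delta\}.
\]
As in \cite{bsfl}, the genie is evaluated on the server's own history. Under (E), $R(n)$ also bounds the expected loss in realized reward against the genie of (M), whose selection is one of the feasible ones.

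An instance \emph{has gap} $\Delta\in(0,1]$ if, at every iteration and after every history, each nonzero gap is at least $\Delta$. This is the role of $\Delta_{\min}$ in \eqref{eq:bsfl}. In that case $R(n)=R(n;\Delta)$.

Fix $K$, $m$ and $\alpha$. The minimax regret $\cR(n)$ is the infimum over policies of the supremum of $R(n)$ over instances with bonus \eqref{eq:bonus}. Restricting to instances with gap $\Delta$ defines $\cR_\Delta(n)$. In these definitions a policy may randomize and may know $n$, $\Delta$ and the functions $g_k$.

\section{The Proposed MBS Algorithm}

\subsection{Description of the Algorithm}

Write $z_+=\max\{z,0\}$ and $\ln_+u=(\ln u)_+$. For real $c>0$, define
\begin{equation}\label{eq:radius}
\ell(u)=\ln_+u+3\ln(1+\ln_+u),\qquad
b_t(c)=\sqrt{\frac{\ell(t/c)}{2c}},
\end{equation}
and set $b_t(0)=\infty$. Let $\hat\mu_{k,c}$ and $\hat F_{k,c}$ be the mean and the empirical distribution function of the first $c$ observed speeds of client $k$. Both are zero for $c=0$.

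Minimax Bandit Scheduling (MBS), given in Algorithm~\ref{alg}, has one index for each criterion. MBS-M uses
\begin{equation}\label{eq:indexM}
I_t(\cS)=\min_{k\in\cS}\mathrm{ucb}(k,t),\qquad
\mathrm{ucb}(k,t)=\min\bigl\{1,\ \hat\mu_{k,c_{k,t}}+b_t(c_{k,t})\bigr\}.
\end{equation}
MBS-E applies the same radius on a square-root scale:
\begin{equation}\label{eq:indexE}
I_t(\cS)=\int_0^1\prod_{k\in\cS}\bigl(1-u_{k,t}(x)\bigr)\,dx,\qquad
u_{k,t}(x)=\Bigl(\sqrt{\hat F_{k,c_{k,t}}(x)}-b_t(c_{k,t})\Bigr)_+^2 .
\end{equation}

\begin{algorithm}[h]
\caption{MBS}\label{alg}
\begin{algorithmic}[1]
\STATE Set $c_{k,1}=0$ for all $k$.
\FOR{$t=1,2,\dots$}
\STATE Select a feasible $\cA_t$ that maximizes $I_t(\cS)+B_t(\cS)$, with $I_t$ from \eqref{eq:indexM} or \eqref{eq:indexE}.
\STATE Run the FL iteration, record the speeds of the clients in $\cA_t$, and increment their counters.
\ENDFOR
\end{algorithmic}
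\end{algorithm}

Confidence levels that depend on the ratio of time to sample size go back to Lai \cite{lai} and to MOSS \cite{moss,degenne}. An iterated-logarithm correction appears in \cite{menard}. Unlike MOSS, we do not divide $t/c$ by $K$, because any client may later become the one the genie prefers. Optimism through a lower bound on the distribution function is due to \cite{sdcb}.

For the bonus \eqref{eq:bonus}, line~3 of MBS-M is solved exactly in $O(K\ln K)$ time by the Pivot-and-Fill routine of \cite{pause}. For MBS-E, the integral is a finite sum, but we do not claim an efficient way to maximize over $\cS$.

\subsection{Regret Analysis}

\begin{theorem}\label{th:M}
Under criterion (M), for all $n\ge1$, $\delta\in(0,1]$ and $\eta\in(0,1)$, MBS-M satisfies
\begin{align}
R(n)&\le\sqrt{2Nn\,(\ell(N)+8)}+7\sqrt{Kn}+N,\label{eq:M1}\\
R(n;\delta)&\le\frac{N(\ell(n\delta^2)+9)}{(1-\eta)^2\,\delta}+\frac{48K}{\eta^2\delta}.\label{eq:M2}
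\end{align}
\end{theorem}

Appendix~\ref{ap:M} contains the proof. On an instance with gap $\Delta_{\min}$, \eqref{eq:M2} gives
\[
\limsup_{n\to\infty}\frac{R(n)}{\ln n}\le\frac{K-m+1}{\Delta_{\min}}.
\]
This is smaller than the coefficient in \eqref{eq:bsfl} by a factor of at least $4(m+1)\Delta_{\max}/\Delta_{\min}$. The bound \eqref{eq:M1} needs no gap and contains no logarithm of $n$.

\begin{theorem}\label{th:E}
Under criterion (E), for all $n\ge1$ and $\delta\in(0,1]$, MBS-E satisfies
\[
R(n)\le30\sqrt{Kn\,(\ell(K)+11)},\qquad
R(n;\delta)\le\frac{112K(\ell(n\delta^2)+11)}{\delta}.
\]
\end{theorem}

Appendix~\ref{ap:E} contains the proof. Neither bound depends on $m$, even through a lower-order term.

\section{Optimality of MBS}

\subsection{Lower Bounds}

Let $\alpha_0=\min\{1,\alpha/m\}$.

\begin{theorem}\label{th:L}
The following hold under either criterion, already for independent clients that are always available.
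\begin{enumerate}
\item[(a)] For every $\zeta>0$ there is $C=C(\zeta)$ such that, if $N\ge C$ and $n\ge C\alpha_0^{-2}N\ln N$, then
\[
\cR(n)\ge(1-\zeta)\sqrt{2Nn\ln N}.
\]
\item[(b)] There is an absolute constant $c_0>0$ such that, if $0<\Delta\le\alpha_0/4$ and $n\Delta^2\ge N\ln N$, then
\[
\cR_\Delta(n)\ge c_0\,\frac{N\ln(n\Delta^2)}{\Delta}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{ap:L} contains the proof. The idea is to let the generalization function favor serving the clients in sweeps, once each per sweep. After $c$ sweeps, the server can recognize most clients whose mean speed is higher by slightly less than $\sqrt{\ln N/(2c)}$, but not all of them. A single unrecognized fast client remains the genie's choice for nearly the whole sweep. Summing this advantage over the sweeps gives $\sqrt{2Nn\ln N}$.

\begin{corollary}\label{cor}
Let $m\le K/2$. Under criterion (M),
\[
\cR(n)=(1+o(1))\sqrt{2(K-m+1)\,n\ln K}
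\]
as $K\to\infty$ and $n\alpha_0^2/(K\ln K)\to\infty$. Under either criterion, up to absolute constants,
\begin{align*}
\cR(n)&\asymp\sqrt{Kn\ln K}&&\text{if } n\ge16\alpha_0^{-2}N\ln N,\\
\cR_\Delta(n)&\asymp K\Delta^{-1}\ln(n\Delta^2)&&\text{if } \sqrt{(N\ln N)/n}\le\Delta\le\alpha_0/4 .
\end{align*}
MBS attains all of these bounds.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:M}--\ref{th:L}, using $K/2<N\le K$, $\ell(u)\le4\ln u$ for $u\ge1$, and $\ell(u)\sim\ln u$ as $u\to\infty$. For the lower bound of order $\sqrt{Kn\ln K}$, take $\Delta^2=(N\ln N)/n$ in Theorem~\ref{th:L}(b).
\end{proof}

\subsection{A Comparison with Classical and Sleeping Bandits}\label{ss:sleep}

For $m=1$, with no bonus and all arms available, the minimax regret is of order $\sqrt{Kn}$ \cite{moss}. The factor $\sqrt{\ln K}$ is therefore caused by the history dependence, although the server knows that dependence exactly.

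The same proofs show that, under the asymptotics $K\to\infty$ and $n/(K\ln K)\to\infty$, the minimax regret is $(1+o(1))\sqrt{2Kn\ln K}$ in two further settings with $m=1$:
\begin{enumerate}
\item[(i)] stochastic sleeping bandits with rewards in $[0,1]$ and no bonus, where availability may depend on past plays;
\item[(ii)] the specific function $g_k=1/K-c_{k,t}/t$ proposed in \cite{bsfl}, with weight $\alpha\ge n$.
\end{enumerate}
The end of Appendix~\ref{ap:L} gives the details. We make no such lower-bound claim for availability fixed in advance, or for that specific $g_k$ with a small weight.

\section{Conclusion}

We determined the order of the minimax regret for the client selection problem of \cite{bsfl}, with and without a gap. Against the genie of that paper, we also found the exact leading constant of the gap-free regret. The leading constant under criterion (E) for $m>1$ and an efficient implementation of MBS-E remain open.

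\appendices

\section{Proof of Theorem \ref{th:M}}\label{ap:M}

\subsection{Preliminaries}

The function $\ell$ is nondecreasing, $\ell(uv)\le\ell(u)+\ell(v)$, and $\ell(v)\le4\ln v$ for $v\ge1$. The radius $b_t(c)$ is nondecreasing in $t$ and nonincreasing in $c$.

For the analysis, let every client be observed at every iteration after $n$. Selections are made before $X_t$ is drawn, so the observed speeds of any single client form an infinite i.i.d.\ sequence with distribution $F_k$. Our concentration bounds concern one such sequence at a time.

Let $\kl$ be the Bernoulli relative entropy. Let $\bar Y_c$ be the mean of the first $c$ terms of an i.i.d.\ sequence in $[0,1]$ with mean $p$. The maximal Chernoff--Hoeffding bound states that, for real $s>0$ and $q\in(p,1]$,
\begin{equation}\label{eq:chernoff}
\Pb(\exists c\ge s:\ \bar Y_c\ge q)\le e^{-s\,\kl(q,p)},
\end{equation}
and likewise for $\bar Y_c\le q$ when $q\in[0,p)$. It follows from Ville's inequality for the supermartingale $e^{\lambda c\bar Y_c}(1-p+pe^\lambda)^{-c}$. We also use Pinsker's inequality $\kl(q,p)\ge2(q-p)^2$.

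Since $\cA_t$ maximizes $I_t+B_t$, both versions of MBS satisfy
\begin{equation}\label{eq:split}
\Delta_t\le\bigl[f(\cG_t)-I_t(\cG_t)\bigr]+\bigl[I_t(\cA_t)-f(\cA_t)\bigr]\le2 .
\end{equation}
The bonus plays no further role.

\begin{lemma}\label{lem:int}
For $s,\theta>0$,
\[
\int_0^sb_n(c)\,dc\le\sqrt{2s(\ell(n/s)+8)},\qquad
\int_0^\infty b_n(c)\one\{b_n(c)\ge\theta\}\,dc\le\frac{\ell(n\theta^2)+8}{\theta}.
\]
\end{lemma}

\begin{proof}
For $c\le s$ we have $\ell(n/c)\le\ell(n/s)+4\ln(s/c)$. Under the probability density $1/(2\sqrt{sc})$ on $(0,s)$, the mean of $\ln(s/c)$ is $2$. Jensen's inequality gives the first bound.

For the second, take $s=(\ell(n\theta^2)+8)/(2\theta^2)\ge\theta^{-2}$. For $c\ge s$ we have $\ell(n/c)\le\ell(n\theta^2)$, and hence $b_n(c)<\theta$. Now apply the first bound.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\kappa_t=\min_{k\in\cA_t}c_{k,t}$. For every nonincreasing $\varphi:[0,\infty)\to[0,1]$,
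\[
\sum_{t=1}^n\varphi(\kappa_t)\le N+N\int_0^{n/N}\varphi(c)\,dc .
\]
\end{lemma}

\begin{proof}
Fix an integer $c$ with $1\le c\le n$. At most $Kc$ pairs $(k,t)$ satisfy $k\in\cA_t$ and $c_{k,t}<c$. The first $c$ iterations supply $mc$ of them, and each later iteration with $\kappa_t<c$ supplies at least one. So at most $c+(K-m)c=Nc$ iterations have $\kappa_t<c$.

It follows that the $i$th smallest of $\kappa_1,\dots,\kappa_n$ is at least $(i-N)/N$. Bound the first $N$ terms by $1$. For $i>N$, bound the $i$th term by $N\int_{(i-N-1)/N}^{(i-N)/N}\varphi$.
\end{proof}

The next lemma is a peeling argument in the manner of \cite{moss,menard}. Its grid is fine enough to preserve the constant in \eqref{eq:radius}.

\begin{lemma}\label{lem:peel}
Suppose that $\Pb(\exists c\ge s:W_c>z)\le e^{-2sz^2}$ for all $s,z>0$. Let $Z_t=\max_{1\le c\le t}(W_c-b_t(c))_+$. Then, for $t\ge1$ and $\varepsilon>0$,
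\[
\E Z_t^2\le\frac{5.5}{t},\qquad
\sum_{t\ge1}\E(Z_t-\varepsilon)_+\le\frac{5.5}{\varepsilon}.
\]
\end{lemma}

\begin{proof}
Put $v_j=e^{\sqrt j}$ for $j\ge0$. If $v_j\le t/c<v_{j+1}$, then $c>t/v_{j+1}$ and $b_t(c)^2\ge v_j\ell(v_j)/(2t)$. A union bound over $j$ gives
\begin{equation}\label{eq:tail}
\Pb(Z_t>z)\le\sum_{j\ge0}a_je^{-2tz^2/v_{j+1}},\qquad
a_j=\exp\bigl(-v_j\ell(v_j)/v_{j+1}\bigr).
\end{equation}
We have $a_0v_1=e$. For $j\ge1$, let $r=\sqrt j$ and $d=\sqrt{j+1}-r\le1/(2r)$. Then $v_j/v_{j+1}\ge1-d$ and $1+\ell(v_j)=1+r+3\ln(1+r)\le4.1r$. Therefore
\[
a_jv_{j+1}\le(1+r)^{-3}e^{d(1+\ell(v_j))}\le8(1+\sqrt j)^{-3}.
\]
Since $\int_0^\infty(1+\sqrt x)^{-3}dx=1$, we get $\sum_ja_jv_{j+1}\le e+8<11$.

Integrating \eqref{eq:tail} against $2z\,dz$ proves the first claim. Summing \eqref{eq:tail} over $t$ gives $\sum_t\Pb(Z_t>z)\le5.5/z^2$. Integrating this over $z>\varepsilon$ proves the second.
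\end{proof}

\subsection{Bounding the Regret}

Let $Z_{k,t}$ be the variable of Lemma~\ref{lem:peel} for $W_c=\mu_k-\hat\mu_{k,c}$. The hypothesis holds by \eqref{eq:chernoff}. Since $\mathrm{ucb}(k,t)\ge\mu_k-Z_{k,t}$, the first bracket in \eqref{eq:split} is at most $\max_kZ_{k,t}$.

Let $k_t$ minimize $\mu_k$ over $\cA_t$. Put $e_{k,c}=(\hat\mu_{k,c}-\mu_k)_+$, so that $e_{k,0}=0$, and let $\varphi=\min\{1,b_n\}$. The second bracket is at most $\mathrm{ucb}(k_t,t)-\mu_{k_t}\le\varphi(\kappa_t)+e_{k_t,c_{k_t,t}}$. Thus
\begin{equation}\label{eq:rho}
\Delta_t\le\varphi(\kappa_t)+\rho_t,\qquad
\rho_t=\max_kZ_{k,t}+e_{k_t,c_{k_t,t}} .
\end{equation}
Each pair $(k,c)$ equals $(k_t,c_{k_t,t})$ for at most one $t$. Also,
\[
\sum_{c\ge1}\E(e_{k,c}-\varepsilon)_+\le\int_\varepsilon^\infty\sum_{c\ge1}e^{-2cz^2}dz\le\frac1{2\varepsilon}.
\]
Together with Lemma~\ref{lem:peel}, this gives, for every $\varepsilon>0$,
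\begin{equation}\label{eq:noise}
\E\sum_{t=1}^n(\rho_t-2\varepsilon)_+\le\frac{6K}{\varepsilon}.
\end{equation}
Taking $\varepsilon=\sqrt{3K/n}$ gives $\E\sum_t\rho_t\le4\sqrt{3Kn}\le7\sqrt{Kn}$. Lemmas~\ref{lem:int} and~\ref{lem:count} give $\sum_t\varphi(\kappa_t)\le N+\sqrt{2Nn(\ell(N)+8)}$. This proves \eqref{eq:M1}.

By \eqref{eq:rho}, either $\varphi(\kappa_t)\ge(1-\eta)\Delta_t$ or $\rho_t\ge\eta\Delta_t$. With $\theta=(1-\eta)\delta$, it follows that
\[
\Delta_t\one\{\Delta_t\ge\delta\}\le
\frac{\varphi(\kappa_t)\one\{\varphi(\kappa_t)\ge\theta\}}{1-\eta}
+\frac2\eta\Bigl(\rho_t-\frac{\eta\delta}2\Bigr)_+ .
\]
The function $\varphi\one\{\varphi\ge\theta\}$ is nonincreasing. By Lemmas~\ref{lem:int} and~\ref{lem:count}, the numerators sum to at most $N+N(\ell(n\delta^2)+8)/\theta\le N(\ell(n\delta^2)+9)/\theta$. By \eqref{eq:noise} with $\varepsilon=\eta\delta/4$, the second terms contribute at most $48K/(\eta^2\delta)$ in expectation. This proves \eqref{eq:M2}.\hfill$\square$

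\section{Proof of Theorem \ref{th:E}}\label{ap:E}

The following inequality separates the clients at no cost in $m$.

\begin{lemma}\label{lem:prod}
For $a,a'\in[0,1]^{\cS}$ and $\varepsilon\ge0$,
\[
\prod_k(1-a_k)-\prod_k(1-a'_k)\le\varepsilon+\sum_k\bigl(a'_k-(1+\varepsilon)a_k\bigr)_+ .
\]
\end{lemma}

\begin{proof}
Replacing $a'_k$ by $\max\{a_k,a'_k\}$ does not decrease the left side and leaves the right side unchanged. So assume $a'\ge a$. Let $\omega_k=\prod_{j\ne k}(1-a_j)\in[0,1]$. By telescoping, the left side is at most
\[
\sum_k(a'_k-a_k)\omega_k=\varepsilon\sum_ka_k\omega_k+\sum_k\bigl(a'_k-(1+\varepsilon)a_k\bigr)\omega_k .
\]
The sum $\sum_ka_k\omega_k$ is the probability of exactly one success in independent trials with success probabilities $a_k$. It is therefore at most $1$.
\end{proof}

We also need the inequalities behind Okamoto's bounds \cite{okamoto}:
\begin{equation}\label{eq:oka}
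\kl(q,p)\ge(\sqrt q-\sqrt p)^2\ \text{ for all }q,\qquad
\kl(q,p)\ge2(\sqrt q-\sqrt p)^2\ \text{ for }q\ge p .
\end{equation}
To check them, let $r=\sqrt{q/p}$ and $h(r)=2r^2\ln r-r^2+1$. Then $\kl(q,p)\ge q\ln(q/p)-q+p=p\,h(r)$. The inequality $r\ln r\ge r-1$ gives $h(r)\ge(r-1)^2$. It also gives $h'(r)\ge4(r-1)$, so $h(r)\ge2(r-1)^2$ for $r\ge1$.

Fix $\varepsilon\in(0,1/4]$ and write $\ell_\varepsilon=\ell(n\varepsilon^2)$. Apply Lemma~\ref{lem:prod} under the integral in each bracket of \eqref{eq:split}. This gives
\begin{equation}\label{eq:PQ}
\sum_{t=1}^n(\Delta_t-2\varepsilon)_+\le\sum_{k=1}^K\int_0^1\bigl(P_k(x)+Q_k(x)\bigr)\,dx,
\end{equation}
where
\[
P_k(x)=\sum_{t\le n:\,k\in\cA_t}\bigl(F_k(x)-(1+\varepsilon)u_{k,t}(x)\bigr)_+,\qquad
Q_k(x)=\sum_{t\le n}\bigl(u_{k,t}(x)-(1+\varepsilon)F_k(x)\bigr)_+ .
\]
By Tonelli's theorem, it suffices to bound the expectations for fixed $k$ and $x$. If $F_k(x)=0$, both sums vanish almost surely. Otherwise, put $y=\sqrt{F_k(x)}$, $y_t=\sqrt{u_{k,t}(x)}$ and $W_c=\sqrt{\hat F_{k,c}(x)}-y$. By \eqref{eq:chernoff} and \eqref{eq:oka}, $W_c$ satisfies the hypothesis of Lemma~\ref{lem:peel}, and $\Pb(-W_c>z)\le e^{-cz^2}$.

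\emph{Bounding $P_k$.} Each value of $c=c_{k,t}$ occurs at most once in the sum. The term with $c=0$ is at most $1$. For $c\ge1$, we have $y-y_t\le b_n(c)-W_c$. A term vanishes unless $y_t<y$. In that case, with $\theta=\varepsilon y/5$,
\begin{align*}
y^2-(1+\varepsilon)y_t^2&=(1+\varepsilon)(y^2-y_t^2)-\varepsilon y^2
\le2.5\,y\,(y-y_t-2\theta)\\
&\le2.5\,y\,\bigl[(b_n(c)-\theta)_++(-W_c-\theta)_+\bigr].
\end{align*}
Lemma~\ref{lem:int} and the monotonicity of $b_n$ give $\sum_{c\ge1}(b_n(c)-\theta)_+\le(\ell_\varepsilon+8)/\theta$. Moreover, $\sum_{c\ge1}\E(-W_c-\theta)_+\le\int_\theta^\infty z^{-2}dz=1/\theta$. The factor $y$ cancels, and
\[
\E P_k(x)\le1+12.5(\ell_\varepsilon+9)/\varepsilon .
\]

\emph{Bounding $Q_k$.} With $Z_t$ from Lemma~\ref{lem:peel}, we have $y_t\le y+Z_t$. Hence
\[
\bigl(y_t^2-(1+\varepsilon)y^2\bigr)_+\le2y\,(Z_t-\varepsilon y/2)_++Z_t^2 .
\]
Lemma~\ref{lem:peel} now gives $\E Q_k(x)\le22/\varepsilon+5.5(1+\ln n)$.

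\emph{Combining the bounds.} We have $\ln n\le\ell_\varepsilon+2\ln(1/\varepsilon)\le\ell_\varepsilon+1/\varepsilon$ and $1\le1/(4\varepsilon)$. So \eqref{eq:PQ} yields
\begin{equation}\label{eq:master}
\E\sum_{t=1}^n(\Delta_t-2\varepsilon)_+\le\frac{14K(\ell(n\varepsilon^2)+11)}{\varepsilon}.
\end{equation}
If $\Delta_t\ge\delta$, then $\Delta_t\le2(\Delta_t-\delta/2)$. Taking $\varepsilon=\delta/4$ therefore proves the bound on $R(n;\delta)$.

For $R(n)$, let $\lambda=\ell(K)+11$ and $\varepsilon=\sqrt{K\lambda/n}$. If $\varepsilon>1/4$, then \eqref{eq:split} gives $R(n)\le2n\le8\sqrt{Kn\lambda}$. Otherwise, $\ell(K\lambda)+11\le\lambda+4\ln\lambda\le2\lambda$, and \eqref{eq:master} gives
\[
R(n)\le2n\varepsilon+28K\lambda/\varepsilon=30\sqrt{Kn\lambda}.
\]
This completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{th:L}}\label{ap:L}

All instances below have $m-1$ \emph{anchor} clients with constant speed $1$, and $N$ \emph{ordinary} clients with independent Bernoulli speeds. Every selection contains at least one ordinary client. Under both criteria, $f(\cS)$ is at most the mean of each ordinary client in $\cS$, with equality if there is only one. For $0<\varepsilon\le1/4$, we use
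\begin{equation}\label{eq:elem}
2\varepsilon^2\le d(\varepsilon):=\kl(\tfrac12,\tfrac12+\varepsilon)=-\tfrac12\ln(1-4\varepsilon^2)\le\frac{2\varepsilon^2}{1-4\varepsilon^2},
\qquad\operatorname{artanh}(2\varepsilon)\le\frac{8\varepsilon}3 .
\end{equation}

\subsection{The Round-Robin Instances}

Fix $0<\varepsilon_0\le\alpha_0/4$. Ordinary client $k$ has mean $\frac12+\xi_k$, where $\xi_k\in[0,\varepsilon_0]$. The \emph{level} $L_t$ is the smallest counter among the ordinary clients, and $D_t$ is the set of ordinary clients whose counter equals $L_t$. Define
\[
\frac\alpha m\,g_k(\cH_t)=
\begin{cases}
4\varepsilon_0,&k\text{ is an anchor},\\
0,&k\in D_t,\\
-4\varepsilon_0,&\text{otherwise}.
\end{cases}
\]
These functions take values in $[-1,1]$ and do not depend on $\xi$.

Call a selection \emph{regular} if it consists of the anchors and one client of $D_t$. Any other selection, with $j$ ordinary clients, loses at least $4\varepsilon_0\max\{1,j-1\}\ge2j\varepsilon_0$ in bonus relative to a regular one. It gains at most $\varepsilon_0$ in $f$. Consequently:
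\begin{enumerate}
\item[(P1)] the regular selection containing $k\in D_t$ has gap $\max_{i\in D_t}\xi_i-\xi_k$;
\item[(P2)] an irregular selection with $j$ ordinary clients has gap at least $j\varepsilon_0$.
\end{enumerate}

\begin{lemma}\label{lem:sweep}
For all $\eta,p\in(0,1)$ there is $N_0(\eta,p)$ with the following property. Let $N\ge N_0$, and let $s\ge1$ be an integer with $sN\le n$. Let $\varepsilon_0\ge\dots\ge\varepsilon_{s-1}>0$ satisfy $c\,d(\varepsilon_c)\le(1-\eta)\ln N$ for all $c<s$. Draw the $\xi_k$ independently from a finitely supported law $\pi$ on $[0,\varepsilon_0]$, with $\pi(0)\ge1-\eta$ and $\pi(\varepsilon_c)\ge p$ for all $c<s$. Then the regret of every policy, averaged over $\xi$, is at least
\[
N\sum_{c=0}^{s-1}\bigl[(1-5\eta)\varepsilon_c-\E\xi_1\bigr].
\]
\end{lemma}

\begin{proof}
Given $\xi$, draw in advance an infinite sequence of speeds for each ordinary client. The $i$th selection of a client reveals the $i$th term of its sequence.

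\emph{Step 1: most clients may still be fast.} For $c<s$, let $w_{k,c}$ and $w^0_{k,c}$ be the posterior probabilities of $\xi_k=\varepsilon_c$ and $\xi_k=0$, given the first $c$ speeds of client $k$. Put
\[
q=p\eta N^{-(1-\eta/2)},\qquad U_c=\bigl|\{k:w_{k,c}<q\}\bigr| .
\]
Let $\Lambda$ be the likelihood ratio of $\varepsilon_c$ against $0$ on these $c$ speeds. Bayes' rule gives $w_{k,c}\ge p\,w^0_{k,c}\Lambda$. So $w_{k,c}<q$ implies one of the three events
\[
\{\xi_k\ne0\},\qquad
\{\xi_k=0,\ w^0_{k,c}<\eta\},\qquad
\{\xi_k=0,\ \ln\Lambda<-(1-\eta/2)\ln N\}.
\]
The first has probability at most $\eta$. The second has probability $\E[w^0_{k,c}\one\{w^0_{k,c}<\eta\}]\le\eta$.

Given $\xi_k=0$, the variable $\ln\Lambda$ is a sum of $c$ independent terms $\ln(1\pm2\varepsilon_c)$ with fair signs. Its mean is $-c\,d(\varepsilon_c)\ge-(1-\eta)\ln N$. By \eqref{eq:elem}, its variance is $c\operatorname{artanh}^2(2\varepsilon_c)\le4c\,d(\varepsilon_c)\le4\ln N$. Chebyshev's inequality bounds the probability of the third event by $16/(\eta^2\ln N)$, which is at most $\eta$ for large $N_0$. Hence $\E U_c\le3\eta N$.

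\emph{Step 2: a fast client usually remains in $D_t$.} Condition on all selections up to and including $\cA_t$, and on all speeds observed before iteration $t$. The likelihood factorizes over the clients, because the policy's selection probabilities depend on $\xi$ only through the observations. Thus the $\xi_k$ are conditionally independent, each with the posterior given by its own observed speeds. If $L_t=c<s$, then each $k\in D_t$ has been observed exactly $c$ times, so $\xi_k=\varepsilon_c$ has conditional probability $w_{k,c}$.

Call a regular iteration at level $c<s$ \emph{thin} if fewer than $\eta N$ clients of $D_t$ have $w_{k,c}\ge q$. This event is determined by the conditioning. At a regular iteration at level $c$ that is not thin, the conditional mean of $\max_{k\in D_t}\xi_k$ is at least
\begin{equation}\label{eq:genie}
\varepsilon_c\bigl(1-e^{-q\eta N}\bigr)=\varepsilon_c\bigl(1-e^{-p\eta^2N^{\eta/2}}\bigr)\ge(1-\eta)\varepsilon_c
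\end{equation}
for large $N_0$.

A thin iteration has $1\le|D_t|<U_c+\eta N$. While the level stays at $c$, no client enters $D_t$, and each regular iteration removes one. So there are at most $U_c+\eta N$ thin iterations at level $c$. By Step~1, their expected number is at most $4\eta N$.

\emph{Step 3: summing the gaps.} Let $O_t$ be the number of observations of ordinary clients before iteration $t$, so that $L_t\le\lfloor O_t/N\rfloor$. Set $\psi(o)=\varepsilon_{\lfloor o/N\rfloor}$ for $0\le o<sN$, and $\psi(o)=0$ for $o\ge sN$. Put $\Psi_t=\sum_{o=O_t}^{O_{t+1}-1}\psi(o)$. Since $O_{n+1}\ge n\ge sN$,
\[
\sum_{t=1}^n\Psi_t=N\sum_{c<s}\varepsilon_c .
\]
Let $T$ be the set of regular iterations with $O_t<sN$. For $t\notin T$ we have $\Delta_t\ge\Psi_t$, either by (P2) or because $\Psi_t=0$.

For $t\in T$ we have $L_t<s$ and $\Psi_t\le\varepsilon_{L_t}$. By (P1), $\Delta_t=\max_{k\in D_t}\xi_k-\xi_{k_t}$, where $k_t$ is the selected ordinary client. Within $T$, each ordinary client is selected at most once per level, so $\sum_{t\in T}\xi_{k_t}\le s\sum_k\xi_k$. Membership of $t$ in $T$ is determined by the conditioning in Step~2. Applying \eqref{eq:genie} at the iterations of $T$ that are not thin gives
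\[
\E\sum_{t=1}^n\Delta_t\ge(1-\eta)N\sum_{c<s}\varepsilon_c-4\eta N\sum_{c<s}\varepsilon_c-sN\,\E\xi_1 .\qedhere
\]
\end{proof}

\subsection{Proof of Part (a)}

Fix $\eta\in(0,1/8)$, and let $J=\lceil\eta^{-2}\rceil$ and $s=\lfloor n/N\rfloor$. Define
\[
h_j=(1-\eta)\sqrt{\frac{J\ln N}{2js}}\quad(1\le j\le J),\qquad
\varepsilon_c=h_{\lfloor cJ/s\rfloor+1}\quad(0\le c<s).
\]
Let $\pi(0)=1-\eta$ and $\pi(h_j)=p=\eta/J$.

For $C$ large in terms of $\eta$, the hypotheses of part (a) give $N\ge N_0(\eta,p)$, $\varepsilon_0\le\alpha_0/4$, $4\varepsilon_0^2\le\eta$ and $s\ge(1-\eta)n/N$. If $\varepsilon_c=h_j$, then $c<js/J$, so $2c\varepsilon_c^2\le(1-\eta)^2\ln N$. By \eqref{eq:elem}, $c\,d(\varepsilon_c)\le(1-\eta)\ln N$, and Lemma~\ref{lem:sweep} applies.

We also have $js/J\le c+s/J$. Therefore
\[
\sum_{c<s}\varepsilon_c\ge(1-\eta)\sqrt{\frac{\ln N}2}\int_0^s\frac{dc}{\sqrt{c+s/J}}\ge(1-\eta)^2\sqrt{2s\ln N}.
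\]
Since $\sum_{j\le J}j^{-1/2}\le2\sqrt J$, we have $s\,\E\xi_1\le\eta\sqrt{2s\ln N}$. The average regret is thus at least
\[
(1-8\eta)N\sqrt{2s\ln N}\ge(1-9\eta)\sqrt{2Nn\ln N}.
\]
Some value of $\xi$ attains at least the average. Taking $\eta\le\zeta/9$ proves part (a).

\subsection{Proof of Part (b)}

First apply Lemma~\ref{lem:sweep} with $\eta=p=0.1$, $\varepsilon_c=\Delta$ for all $c$, $\pi(\Delta)=0.1$, $\pi(0)=0.9$, and
\[
s=\bigl\lfloor\ln N/(4\Delta^2)\bigr\rfloor\ge\ln N/(8\Delta^2).
\]
Here $sN\le n$, and $s\,d(\Delta)\le\frac23\ln N$ by \eqref{eq:elem}. By (P1) and (P2), these instances have gap $\Delta$. So, for $N\ge N_1:=N_0(0.1,0.1)$,
\begin{equation}\label{eq:lb1}
\cR_\Delta(n)\ge0.4\,Ns\Delta\ge\frac{N\ln N}{20\Delta}.
\end{equation}

The second bound is the classical change-of-measure argument. Let $\frac\alpha mg_k$ equal $4\Delta$ for anchors and $0$ for ordinary clients. In instance $1$, ordinary client $1$ has mean $\frac12$ and the other ordinary clients have mean $\frac12-\Delta$. Instance $k\in\{2,\dots,N\}$ differs from it only in that client $k$ has mean $\frac12+\Delta$. A selection with $j\ge2$ ordinary clients has gap at least $4(j-1)\Delta\ge j\Delta$. All these instances therefore have gap $\Delta$.

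Let $R$ be the largest regret of a given policy on these instances. In instance $1$, each observation of a client in $\{2,\dots,N\}$ costs at least $\Delta$. So some such $k$ has $\E_1c_{k,n+1}\le R/((N-1)\Delta)$. The divergence decomposition \cite[Lemma~15.1]{book} and \eqref{eq:elem} give
\[
\mathrm{KL}(\Pb_1,\Pb_k)=\E_1[c_{k,n+1}]\cdot4\Delta\operatorname{artanh}(2\Delta)\le y:=\frac{11\Delta R}{N-1}.
\]
Let $E$ be the event that the selection consisting of the anchors and client $1$ is made at least $n/2$ times. The Bretagnolle--Huber inequality \cite[Theorem~14.2]{book} gives $\Pb_1(E^c)+\Pb_k(E)\ge\frac12e^{-y}$. The gaps sum to at least $n\Delta/2$ on $E^c$ in instance $1$, and on $E$ in instance $k$. Hence $2R\ge\frac{n\Delta}4e^{-y}$, which implies $ye^y\ge n\Delta^2/N$. Since $ye^y\le e^{2y}-1$,
\begin{equation}\label{eq:lb2}
\cR_\Delta(n)\ge\frac{N}{44\Delta}\ln\Bigl(1+\frac{n\Delta^2}N\Bigr).
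\end{equation}

Finally, $\ln(n\Delta^2)\le\ln N+\ln(1+n\Delta^2/N)$. For $N\ge N_1$, part (b) follows from \eqref{eq:lb1} and \eqref{eq:lb2}. For $2\le N<N_1$, it follows from \eqref{eq:lb2} alone, because $\ln N\le\ln N_1$ and $\ln(1+n\Delta^2/N)\ge\ln(1+\ln2)>\frac12$.\hfill$\square$

\subsection{The Settings of Section \ref{ss:sleep}}

Lemma~\ref{lem:sweep} uses only (P1), (P2), and the fact that the feasible selections and bonuses are functions of $\cH_t$. Let $m=1$.

In setting (i), make $D_t$ the available set. Every feasible selection is then regular, and (P1) holds.

In setting (ii), the clients of $D_t$ have equal bonuses. Every other client's bonus is lower by at least $\alpha/t\ge1\ge2\varepsilon_0$, so (P1) and (P2) hold.

In both settings, the proof of part (a) applies with $\alpha_0=1$, and \eqref{eq:M1} is the matching upper bound.

\end{document}
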